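# A Short Proof for the Densest Path and Densest Tree Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The Densest Path and Densest Tree problems ask for a path, or a tree, in a graph with edge capacities that has the largest capacity per node. Leibovich proved that both problems have a PTAS and are NP-hard. We give a shorter proof of this theorem. The original approximation schemes partition an entire optimal solution into small pieces and average over them. We cut off a single piece, which is dense because the rest cannot beat the optimum. One lemma then covers both paths and trees. For the hardness of Densest Tree we change the capacities in Leibovich's reduction, so that its correctness follows from one linear identity.

## 1 Introduction

### 1.1 Two graph density problems

Let $G=(V,E)$ be a simple undirected graph on $n$ nodes, with non-negative rational edge capacities $c(e)$. For a subgraph $H$, write $|H|$ for its number of nodes and $c(H)$ for the total capacity of its edges. Its *density* is $\sigma(H)=c(H)/|H|$. A single node counts as both a path and a tree, and has density $0$.

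**Densest Path (resp., Densest Tree):**
*Instance:* A graph $G$ and capacities $c$ as above.
*Objective:* Maximize $\sigma(T)$ over the paths (resp., trees) $T\subseteq G$.

We denote the optimal density by $\mathsf{opt}$. A *polynomial time approximation scheme* (PTAS) finds, for each fixed $0<\varepsilon<1$, a solution of density at least $(1-\varepsilon)\,\mathsf{opt}$ in polynomial time. Our time bounds count arithmetic operations.

### 1.2 This paper

We prove the main result of Leibovich's thesis.

**Theorem 1.1 (Leibovich [8])** *Each of the problems* Densest Path *and* Densest Tree *has a PTAS and is NP-hard.*

The proof uses only Prim's spanning tree algorithm and the NP-completeness of Hamiltonian Path and of unweighted Steiner Tree. The reductions in [8] start from the same two problems. There are two simplifications.

**Approximation.** The argument in [8] needs an averaging lemma for decompositions (Lemma 3.1 there), a decomposition of paths, and a decomposition of trees (Lemma 3.2). The last requires finding a separator node, a case analysis, and an induction. One must also count the nodes shared by different pieces. Lemma 2.1 below replaces all of this by one minimal choice and one subtraction.

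**Hardness.** For Densest Tree, [8] determines the structure of an optimal tree by an exchange argument, and then optimizes a ratio (Lemmas 3.3 and 3.4 there). We replace both steps by identity (2), which holds for every tree in the constructed graph.

Nothing is lost in running time. With $k=\lceil 1/\varepsilon\rceil$, we get $O(kn^k)$ for paths and $O(\varepsilon^{-2}n^{2/\varepsilon})$ for trees. The bounds derived in [8] are $O(k!\,n^k)$ and $O(\varepsilon^{-2}\log(1/\varepsilon)\,n^{3/\varepsilon})$. (Section 3.3 of [8] announces the exponent $1/\varepsilon$ for trees, but its proof gives $3/\varepsilon$. A remark in Section 2.3 below removes $\varepsilon$ from the exponent of $n$ altogether.)

### 1.3 Some previous work

The only earlier proof of Theorem 1.1 that we know is the one in [8]. From it we keep the exhaustive search over small solutions, the reduction from Hamiltonian Path, and the graph used in the reduction from Steiner Tree. Testing $\sigma(H)>\lambda$ through the sign of $c(H)-\lambda|H|$ is standard in fractional programming, and appears in [8, Section 2.1] for the Densest Subgraph problem.

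Lemma 2.1 combines two familiar ideas. The first is that a subtree of roughly prescribed size can be split off a tree at a single node. This is folklore; see Montgomery [9, Proposition 3.22], or Katz, Pavez-Signé and Skokan [5, Lemma 2.6]. The second is that deleting part of a densest solution cannot raise its density. This is the usual reason why every node of a densest subgraph has degree at least the optimal density; see, e.g., Khuller and Saha [6]. We prove what we need of both.

Lau, Ngo and Nguyen [7], Kao et al. [4], and Hermans, Leus and Matuschke [3] study related problems in which weight is divided by total edge length, subject to a root or to other side constraints. Here the denominator is the number of nodes, and there are no side constraints.

## 2 Densest Path and Densest Tree problems

### 2.1 A lemma for both problems

In both problems, every subtree of a feasible solution is feasible.

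**Lemma 2.1** *Let $T$ be an optimal solution to* Densest Path *or* Densest Tree*, and let $k\ge 2$ be an integer. Then $T$ has a subtree $S$ with $|S|\le 2k-2$ and $\sigma(S)\ge(1-1/k)\,\mathsf{opt}$. If $T$ is a path, we can take $|S|\le k$.*

**Proof:** If $|T|<k$, take $S=T$. Otherwise, root $T$ at a leaf. A *limb with top $v$* is a subtree formed by a node $v$, some of its children (possibly none), and all descendants of these children. As $T$ itself is a limb, there is a smallest limb $S$ with at least $k$ nodes. Let $v$ be its top, and let $u$ be a child of $v$ in $S$.

Deleting the edge $vu$ splits $S$ into two smaller limbs, with tops $v$ and $u$. By minimality each has at most $k-1$ nodes, so $|S|\le 2k-2$. If $T$ is a path, the first of them is the single node $v$, so $|S|\le k$.

Now delete from $T$ all nodes of $S$ except $v$. Each deleted node goes together with all its descendants, so what remains is a tree $R$. Its edges are exactly the edges of $T$ outside $S$. Since $R$ is feasible, $c(R)\le\mathsf{opt}\cdot|R|$. Hence

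$$
c(S)=c(T)-c(R)\ \ge\ \mathsf{opt}\cdot(|T|-|R|)=\mathsf{opt}\cdot(|S|-1). \tag{1}
$$

Dividing by $|S|\ge k$ gives $\sigma(S)\ge(1-1/k)\,\mathsf{opt}$. □

Given $0<\varepsilon<1$, we apply the lemma with $k=\lceil 1/\varepsilon\rceil$, so that $k\ge2$ and $1-1/k\ge 1-\varepsilon$.

### 2.2 Densest Path

**PTAS for Densest Path:** Try all sequences of at most $k$ distinct nodes, and return the densest one that forms a path. This takes $O(kn^k)$ time. By Lemma 2.1, the output has density at least $(1-\varepsilon)\,\mathsf{opt}$.

**NP-hardness of Densest Path:** As in [8], give every edge capacity $1$. A path on $j$ nodes then has density $1-1/j$. So $\mathsf{opt}=1-1/n$ exactly when $G$ has a Hamiltonian path, and deciding this is NP-complete [2, Problem GT39].

### 2.3 PTAS for Densest Tree

For every set of at most $2k-2$ nodes that induces a connected subgraph, compute a maximum capacity spanning tree of that subgraph. Return the densest tree found.

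One of the sets tried is the node set of the tree $S$ from Lemma 2.1. The output therefore has density at least $\sigma(S)\ge(1-\varepsilon)\,\mathsf{opt}$. There are at most $n^{2k-2}\le n^{2/\varepsilon}$ non-empty sets to try, and Prim's algorithm takes $O(k^2)$ time on each. The total is $O(\varepsilon^{-2}n^{2/\varepsilon})$.

**Remark (not needed for Theorem 1.1):** Color-coding [1] speeds up both searches. Let $s=\min\{2k-2,n\}$. By [10], one can construct in $2^{O(s)}n\log n$ time a family of $2^{O(s)}\log n$ colorings $\chi:V\to\{1,\dots,s\}$ such that every set of at most $s$ nodes gets distinct colors under one of them.

For each $\chi$, let $f(v,C)$ be the largest capacity of a tree that contains $v$, has $|C|$ nodes, and has color set $C$. Put $f(v,C)=-\infty$ if there is no such tree. Then $f(v,\{\chi(v)\})=0$, and for $|C|\ge2$,

$$
f(v,C)=\max\{f(v,A)+c(vu)+f(u,C\setminus A)\ :\ vu\in E,\ \emptyset\ne A\subsetneq C\}.
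$$

Indeed, deleting an edge at $v$ splits such a tree into two trees with disjoint color sets, and joining two such trees by an edge gives a tree. For paths with endnode $v$, allow only $A=\{\chi(v)\}$. Maximizing $f(v,C)/|C|$ over all $\chi$, $v$ and $C\neq\emptyset$ gives a $(1-\varepsilon)$-approximation for either problem in $2^{O(1/\varepsilon)}(n+|E|)\log n$ time.

### 2.4 NP-hardness of Densest Tree

We reduce from the following NP-complete problem [2, Problem ND12, with equal edge weights].

**Steiner Tree:**
*Instance:* A graph $G=(V,E)$, a set $U\subseteq V$ of $t$ terminals, and an integer $d$.
*Question:* Does some subtree of $G$ with fewer than $d$ edges contain $U$?

We may assume that $t\ge2$ and $2\le d\le|V|$, since all other instances are easily decided. Form $G'$ by attaching a new leaf to each terminal. Put $\lambda=(t-1)d$. Give each old edge capacity $\lambda-1$, and each of the $t$ new edges capacity $\lambda+d$. These are positive integers of value at most $|V|^2$, so the construction takes polynomial time.

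**Lemma 2.2** *$G'$ contains a tree of density greater than $\lambda$ if and only if the answer to the* Steiner Tree *instance is yes.*

**Proof:** A tree $T\subseteq G'$ with $p$ new edges and $q$ old edges has $p+q+1$ nodes. Therefore

$$
c(T)-\lambda|T|\ =\ pd-q-\lambda\ =\ (p-t+1)\,d-q. \tag{2}
$$

Since $p\le t$ and $q\ge0$, this is positive exactly when $p=t$ and $q<d$. Deleting the new leaves from such a tree gives a subtree of $G$ that contains $U$ and has fewer than $d$ edges. Conversely, attaching all the new leaves to such a subtree of $G$ gives a tree with $p=t$ and $q<d$. □

Thus Densest Tree is NP-hard, and the proof of Theorem 1.1 is complete.

## 3 Conclusions

Theorem 1.1 rests on two short calculations. Inequality (1) shows that one small limb of an optimal solution is nearly optimal, and identity (2) turns the Steiner Tree question into a density threshold. The proof of Lemma 2.1 uses only that feasible solutions are trees whose subtrees are feasible. It therefore also applies to other families of this kind, such as trees of bounded degree and induced trees.
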